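# Averaging Measures using Debiased Unbalanced Transport: a Sharp Condition on the Marginal Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative signals with different total masses can be averaged using entropic unbalanced optimal transport (UOT), once its entropic bias is subtracted. With a uniform reference measure on a fixed support, the resulting barycenter problem is not convex. Janati, Cuturi and Gramfort (2022) showed that its stationary points are nonetheless global minima when the marginal penalty is Kullback–Leibler (KL) and the Gibbs kernel is positive semi-definite. We determine how far this result extends among Csiszár penalties that are finite on $(0,\infty)$ and piecewise $C^3$.

The guarantee holds for all such kernels and all inputs if and only if one scalar function attached to the penalty is log-convex. The problem then has a concave dual with no gap. For every other penalty in the class, the guarantee already fails on two points of the line. Moreover, with two constant inputs and the quadratic cost in unbounded dimension, the loss can have exponentially many separate valleys, and minimizing it to inverse polynomial accuracy is NP-hard. Among power divergences, the guarantee holds exactly from the squared Hellinger distance to KL. Total variation, $\chi^2$ and reverse KL all lead to NP-hard problems.

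## 1. Introduction

Images and brain activations are naturally described as measures on a fixed set of locations. Averaging them requires a loss that accounts for both displacements and changes of amplitude. Unbalanced transport does so by charging a penalty whenever mass is created or destroyed. This penalty is a modeling choice: KL discounts mass gradually, while total variation transports part of it and discards the rest. We ask which choices leave the average computable.

Formally, let $\mathbf C$ be a symmetric cost matrix on $p$ points, let $K=e^{-\mathbf C/\varepsilon}$, and let $D_\varphi(q|x)=\sum_i x_i\varphi(q_i/x_i)$ be a Csiszár divergence. For $x,y\in\mathbb R^p_{++}$, define

$$
\mathrm{UOT}(x,y)=\min_{P\ge0}\ \varepsilon\,\mathrm{KL}(P|K)+D_\varphi(P\mathbb 1|x)+D_\varphi(P^\top\mathbb 1|y),
$$

$$
S(x,y)=\mathrm{UOT}(x,y)-\tfrac12\mathrm{UOT}(x,x)-\tfrac12\mathrm{UOT}(y,y).
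$$

Given inputs $x_1,\dots,x_N$ and positive weights $w_k$ summing to one, the debiased barycenter problem is

$$
\inf_{y\in\mathbb R^p_{++}}J(y),\qquad J(y)=\sum_{k=1}^N w_k\,S(x_k,y).\tag{1}
$$

Janati et al. (2022) solve (1), with the KL penalty, in the inner loop of their spatio-temporal averaging method. They observe that $J$ is not convex, and prove in their Section 4.2 that its stationary points are global minima when $K$ is positive semi-definite. Their proof uses the closed form of the KL scalings.

**Related work.** Unbalanced transport with Csiszár penalties was developed by Liero et al. (2018), and its entropic version by Chizat et al. (2018). Without debiasing, the barycenter problem is convex for every $\varphi$.

For balanced transport, the debiased loss is convex in each argument (Feydy et al., 2019). Séjourné et al. (2019) extended this to general $\varphi$ by taking the product $x\otimes y$ as reference measure and adding a mass correction. Problem (1) uses a fixed reference, which is the formulation behind the Sinkhorn-like barycenter iterations of Janati et al. (2020b, 2022). For this reference, the only results we know on stationary points concern KL (Janati et al., 2020a, 2022).

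Wasserstein barycenters with free support are NP-hard when both the dimension and the number of inputs grow (Altschuler and Boix-Adserà, 2022). Our hardness has a different source, since the support is fixed and there are two inputs.

We borrow two classical ideas. The first is Pratt's (1964) characterization of utilities with decreasing absolute risk aversion, which turns out to be the condition we need. The second is the encoding of maximum cuts as ground states of spin systems (Barahona, 1982).

**Challenges and contributions.** For a general penalty the scalings have no closed form, $J$ need not be differentiable, and its infimum need not be attained. Within the class of penalties of Section 2.1, we obtain the following results.

- We give a necessary and sufficient condition on $(\varphi,\varepsilon)$ for stationary points to be global minima for all positive semi-definite kernels and all inputs (Proposition 4).
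- Under this condition and for such kernels, the value of (1) equals that of an explicit concave maximization problem (Proposition 5). This covers the KL case.
- For each fixed penalty violating the condition, solving (1) to accuracy $p^{-15}$ is NP-hard, with two constant inputs and the quadratic cost on $p$ points of $\mathbb R^p$ (Proposition 6). With one input the problem is trivial.
- For the power divergence of order $r$, the condition reads $\frac12\le r\le1$, whatever the regularization (Corollary 7). Thus any increase of the order beyond KL makes the problem NP-hard.

**Structure.** Section 2 gives background and states the results. Section 3 treats penalties that satisfy the condition. Section 4 shows that every other penalty breaks the symmetry between two points. Section 5 couples many such pairs to prove hardness.

**Notation.** The vector of ones is $\mathbb 1$, and $\mathbb R^p_{++}$ is the set of vectors with positive entries. Scalar functions and divisions act entrywise. We write $\mathrm{KL}(P|Q)=\sum P\log(P/Q)-P+Q$ and $\|c\|_K^2=\langle c,Kc\rangle$, and $|\cdot|$ is the $\ell_1$ norm. A *kernel* is a symmetric matrix with positive entries.

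## 2. Debiased UOT and admissible penalties

### 2.1 Background

**Penalties.** A *penalty* is a convex function $\varphi:(0,\infty)\to[0,\infty)$, not identically zero, with $\varphi(1)=0$. It is extended to $0$ by its limit. We assume that $\varphi$ is $C^3$ outside finitely many breakpoints, at which its first three derivatives have finite one-sided limits.

Dividing the loss by $\varepsilon$ replaces $\varphi$ by $\varphi/\varepsilon$. We therefore set $\varepsilon=1$ in all proofs. We write $U=\mathrm{UOT}-|K|$, since this constant cancels in $S$.

**A scalar problem.** For $t,b>0$, let

$$
v(t)=\min_{q>0}\ q(\log q-1)+t\varphi(q/t),\qquad \ell(b)=\inf_{s>0}\ \varphi(s)+s\log b,
$$

and let $B(t)$ be the minimizer defining $v(t)$. Up to a change of variables, $B$ is the anisotropic proximity operator of Séjourné et al. (2019). For $\tau\in\mathbb R$, set

$$
g(\tau)=\log B(e^\tau),\qquad s(\tau)=e^{g(\tau)-\tau},\qquad u(\tau)=v'(e^\tau).
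$$

**Lemma 1.**

(a) *The function $g$ is non-decreasing and 1-Lipschitz. The function $s$ is non-increasing and tends to $0$ at $+\infty$.*

(b) *We have $v(t)=\max_{b>0}t\ell(b)-b$, attained only at $b=B(t)$. The function $v$ is convex and $C^1$, with $v'=\ell\circ B$, $v'(1)=0$ and $v(0^+)$ finite.*

(c) *All but finitely many $\tau$ are* regular*: near $\tau$, the functions $g,u$ are $C^2$, and either $s$ is constant or $\varphi$ is $C^3$ near $s(\tau)$. At regular points $u'=sg'$. At the other points, the first two derivatives of $g,u$ have finite one-sided limits. Finally, $u$ is not constant.*

*Proof.* The optimality condition is $-g\in\partial\varphi(s)$. So $s(\cdot)$ is the inverse of the strictly decreasing set-valued map $s\mapsto-\partial\varphi(s)-\log s$. Together with $g=\tau+\log s$, this gives (a).

For $q=B(t)$ and any $b$,

$$
t\ell(b)-b\le t\varphi(q/t)+q\log b-b\le v(t).
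$$

The second inequality is an equality only for $b=q$, and then so is the first. Hence $v$ is convex, with the continuous subgradient $\ell(B(t))=\varphi(s)+sg$. Also $B(1)=1$ and $-1\le v(t)\le t\log t-t$. This gives (b).

Each breakpoint is the value of $s$ on a compact interval. Outside these intervals the inverse function theorem applies. Differentiating $u=\varphi(s)+sg$ gives $u'=sg'$. If $u$ were constant, then $g\equiv0$, which forces $\varphi\equiv0$. ∎

**Scalings.** The dual objective of $U(x,y)$ and its optimality system are

$$
\Phi(a,b)=\langle x,\ell(a)\rangle+\langle y,\ell(b)\rangle-\langle a,Kb\rangle,\qquad
a=B\Big(\frac{x}{Kb}\Big),\quad b=B\Big(\frac{y}{Ka}\Big).\tag{2}
$$

We call the positive solutions of this system *scalings* of $(x,y)$. The next lemma collects standard facts.

**Lemma 2.** *Let $K$ be a kernel and $x,y\in\mathbb R^p_{++}$.*

(a) *We have $U(x,y)=\max\Phi$, and the maximizers are the scalings. For any of them, the unique optimal plan is $P_{ij}=a_iK_{ij}b_j$, and*

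$$
-\log a_i\in\partial\varphi\big((P\mathbb 1)_i/x_i\big),\qquad-\log b_j\in\partial\varphi\big((P^\top\mathbb 1)_j/y_j\big).\tag{3}
$$

*The pair $(y,y)$ has unique scalings with $a=b$, denoted by $c_y$.*

(b) *For arbitrary positive $a,b$ and $Q_{ij}=a_iK_{ij}b_j$,*

$$
U(x,y)-\Phi(a,b)\ge\mathrm{KL}(P|Q)\ge\sum_{ij}\big(\sqrt{P_{ij}}-\sqrt{Q_{ij}}\big)^2.
$$

(c) *$|P|\le|x|+|y|+|K|$.*

(d) *$S(x,y)\ge\frac12\|c_x-c_y\|_K^2$.*

*Proof.* Part (a) is Fenchel duality (Chizat et al., 2018), and (3) restates the system (2). The function $\Phi$ is concave in $(\log a,\log b)$. So when $x=y$, a maximizer $(a,b)$ yields the maximizer $(\sqrt{ab},\sqrt{ab})$. The diagonal of $P$ determines it.

For (b), insert $\varphi(s)\ge\ell(a_i)-s\log a_i$, and its analogue for $b_j$, in the primal objective.

For (c), condition (3) shows that a row with $a_i>1$ has mass at most $x_i$, and a column with $b_j>1$ has mass at most $y_j$. All remaining entries are at most $K_{ij}$.

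For (d), bound $U(x,y)$ below by $\Phi(c_x,c_y)$, as in Janati et al. (2020a). ∎

The function $U$ is finite, convex in $(x,y)$ and concave in the cost. It is therefore continuous in $(x,y)$ and in $K$. Multiplying $x$, $y$ and $K$ by a common positive factor multiplies $U$ by that factor.

**Stationary points.** We call $y\in\mathbb R^p_{++}$ *stationary* if there are scalings $(a_k,b_k)$ of the pairs $(x_k,y)$ such that

$$
\sum_k w_k\,\ell(b_k)=\ell(c_y).\tag{4}
$$

For KL, (2) and (4) form the fixed point system of Janati et al. (2022). If $\varphi$ is differentiable, the scalings are unique by (3), and $J$ is $C^1$ with gradient $\sum_kw_k\ell(b_k)-\ell(c_y)$. Condition (4) then means $\nabla J(y)=0$.

### 2.2 Admissible penalties

**Definition 3.** The pair $(\varphi,\varepsilon)$ is *admissible* if the function $u$ built from $\varphi/\varepsilon$ is $C^1$, with $u'$ positive and log-convex on $\mathbb R$.

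If $u$ is read as a utility, this says that its absolute risk aversion $-u''/u'$ is non-increasing. KL gives the exponential utility, whose risk aversion is constant.

**Proposition 4 (Characterization).** *For a penalty $\varphi$ and $\varepsilon>0$, the following are equivalent.*

(i) *The pair $(\varphi,\varepsilon)$ is admissible.*

(ii) *For every positive semi-definite kernel and all inputs and weights, every stationary point of $J$ is a global minimum.*

(iii) *The conclusion of* (ii) *holds whenever $N=2$, the support consists of two distinct points of $\mathbb R$, and the cost is quadratic.*

**Proposition 5 (Concave dual).** *Let $(\varphi,\varepsilon)$ be admissible and let $K$ be positive semi-definite. Then $J$ is $C^1$. On any product of intervals $Y\subset\mathbb R^p_{++}$, a point satisfying the first-order optimality condition minimizes $J$ over $Y$. Moreover $\inf J=\sup\mathcal D$, where $\mathcal D$ is the concave function defined in (6).*

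**Proposition 6 (Hardness).** *Fix a pair $(\varphi,\varepsilon)$ that is not admissible. Consider instances of (1) in which:*

- *there are two inputs, both rational multiples of $\mathbb 1$, and the weights are rational;*
- *$K$ is given as a rational matrix and equals $(e^{-\|z_i-z_j\|^2/\varepsilon})_{ij}$ for distinct points $z_1,\dots,z_p\in\mathbb R^p$.*

*It is NP-hard to find $y$ with $J(y)\le\inf J+p^{-15}$.*

*Moreover, for every large even $p$, there is such an instance in which a sublevel set of $J$ is a disjoint union of $2^{p/2}$ non-empty relatively open sets. On all but an exponentially small fraction of these sets, $J\ge\inf J+p^{-15}$.*

For $\gamma>0$, the power divergence of order $r\in\mathbb R$ is defined by $\varphi(1)=\varphi'(1)=0$ and $\varphi''(s)=\gamma s^{r-2}$. The orders $0,\frac12,1,2$ give reverse KL, squared Hellinger, KL and $\chi^2$.

**Corollary 7.** *For all $\gamma,\varepsilon>0$, the power divergence of order $r$ is admissible if and only if $\frac12\le r\le1$. Total variation, $\varphi(s)=\gamma|s-1|$, is never admissible.*

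*Proof.* Suppose that $\varphi$ is $C^3$ with $\varphi''>0$, and let $\theta=1/(1+s\varphi''(s))$. From $\tau=-\varphi'(s)-\log s$ we get $d\log s/d\tau=-\theta$ and $u'=s(1-\theta)$. Hence

$$
-(\log u')'=\theta+\Big(1+\frac{s\varphi'''(s)}{\varphi''(s)}\Big)\theta^2 .
$$

Since $s$ decreases with $\tau$, admissibility means that the right side is non-decreasing in $s$.

For the power divergence, the right side is $\theta+(r-1)\theta^2$, with $\theta=1/(1+\gamma s^{r-1})$.

- If $r=1$, it is constant.
- If $r>1$, it increases with $\theta$ while $\theta$ decreases with $s$, so the condition fails.
- If $r<1$, then $\theta$ increases from $0$ to $1$. The condition becomes $1+2(r-1)\theta\ge0$ on $(0,1)$, that is, $r\ge\frac12$.

For total variation, $g$ is constant for large $\tau$, so $u'$ vanishes there. ∎

## 3. Admissible barycenters via concave duality

Let $V(t,m)=m\,v(t/m)=\max_{b>0}t\ell(b)-mb$. For positive vectors $a=(a_1,\dots,a_N)$ and $c$, define

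$$
W_j(t)=\sum_kw_kV\big(t,(Ka_k)_j\big)-V\big(t,(Kc)_j\big),
$$

$$
L(y;a,c)=\sum_kw_k\Big(\langle x_k,\ell(a_k)\rangle-\tfrac12U(x_k,x_k)\Big)-\tfrac12\|c\|_K^2+\sum_jW_j(y_j),\tag{5}
$$

$$
\mathcal D(a,c)=\inf_{y\in\mathbb R^p_{++}}L(y;a,c).\tag{6}
$$

The function $L$ is separable in $y$, so evaluating $\mathcal D$ involves only $p$ scalar problems.

**Lemma 8 (Separable minorant).** *For any penalty and any positive semi-definite kernel, $L$ and $\mathcal D$ are concave in $(\log a,c)$, and*

$$
J(y)\ge L(y;a,c)+\tfrac12\|c_y-c\|_K^2.\tag{7}
$$

*If the $(a_k,b_k)$ are scalings of the pairs $(x_k,y)$ and $c=c_y$, then $J(y)=L(y;a,c)$, and $W_j'(y_j)$ is the $j$-th entry of $\sum_kw_k\ell(b_k)-\ell(c)$.*

*Proof.* Maximizing $\Phi(a_k,\cdot)$ gives

$$
U(x_k,y)\ge\langle x_k,\ell(a_k)\rangle+\sum_jV\big(y_j,(Ka_k)_j\big).
$$

The right side is concave in $\log a_k$, as a partial maximum of a jointly concave function. For the debiasing term,

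$$
\begin{aligned}
\tfrac12U(y,y)&=\langle y,\ell(c_y)\rangle-\langle c_y,Kc\rangle+\tfrac12\|c\|_K^2-\tfrac12\|c_y-c\|_K^2\\
&\le\sum_jV\big(y_j,(Kc)_j\big)+\tfrac12\|c\|_K^2-\tfrac12\|c_y-c\|_K^2 .
\end{aligned}
$$

These two bounds give (7), and both are equalities at the scalings. Concavity in $c$ holds because $V(t,\cdot)$ and $\|\cdot\|_K^2$ are convex. The formula for $W_j'$ follows from $v'=\ell\circ B$. ∎

It remains to understand the scalar functions $W_j$. The next lemma is one direction of Theorem 2 of Pratt (1964). We include its short proof.

**Lemma 9 (Single crossing).** *If $\varphi$ is admissible, then $W_j'$ has the sign of a non-decreasing function.*

*Proof.* The function $h=u'\circ u^{-1}$ is convex, because its right derivative at $u(\tau)$ is the right derivative of $\log u'$ at $\tau$. Put $m_k=(Ka_k)_j$, $m=(Kc)_j$ and $\bar u(\tau)=\sum_kw_ku(\tau-\log m_k)$. Jensen's inequality gives $\bar u'\ge h(\bar u)$, so $(u^{-1}\circ\bar u)'\ge1$. Therefore

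$$
W_j'(e^\tau)=\bar u(\tau)-u(\tau-\log m)
$$

has the sign of the non-decreasing function $u^{-1}(\bar u(\tau))-\tau+\log m$. ∎

**Proof of Proposition 5 and of (i) ⇒ (ii).**

*Differentiability.* A kink of $\varphi$ gives an interval on which $s$ is constant and $u'=s$. A convex function that is constant on an interval is minimal there. Applied to $\log u'$, this contradicts $u'\le s\to0$. So $\varphi$ is differentiable and $J$ is $C^1$.

*First-order points.* Let $y$ satisfy the first-order condition on $Y$, and let $(a,c)$ be its scalings. By Lemmas 8 and 9, each $y_j$ minimizes $W_j$ on its interval. Hence, for all $y'\in Y$,

$$
J(y')\ge L(y';a,c)\ge L(y;a,c)=J(y).\tag{8}
$$

Taking $Y=\mathbb R^p_{++}$ proves (ii).

*Sublevel sets are bounded.* The function $(e^g)'=e^\tau u'$ is positive, log-convex and integrable at $-\infty$. It cannot be non-increasing, so it tends to infinity at $+\infty$. Thus $B$ is unbounded. On a sublevel set of $J$, Lemma 2(d) bounds $\|c_y\|_K$, and hence $c_y$, because $K$ has positive entries. The equation $c_y=B(y/Kc_y)$ then bounds $y$.

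*No gap.* Inequality (7) gives $\sup\mathcal D\le\inf J$. For $0<\eta<1$, let $y^\eta$ minimize $J$ on $[\eta,\infty)^p$, with scalings $(a,c)$. Since $J(y^\eta)\le J(\mathbb 1)$, both $y^\eta$ and $c$ are bounded uniformly in $\eta$. Lemma 2(c) and (3) then bound the entries of each $a_k$ from below. So $(Ka_k)_j\ge m_-$ and $(Kc)_j\le m_+$ for some constants $0<m_-\le m_+$.

For $t\le\eta\le m_-$ we have $v'(t/(Ka_k)_j)\le v'(1)=0$, so $W_j'(t)\le-v'(t/m_+)$. Integrating gives

$$
W_j(t)\ge W_j(\eta)-m_+\big(v(0^+)-v(\eta/m_+)\big).
$$

Together with (8) on $[\eta,\infty)^p$, this shows that $\mathcal D(a,c)\ge J(y^\eta)-o(1)$ as $\eta\to0$. ∎

**Remark 10.** For the KL penalty with weight $\gamma$, let $\omega=\gamma/(1+\gamma)$. Then $V(t,m)=\gamma t-(1+\gamma)t^\omega m^{1-\omega}$, so $\inf W_j$ is either $0$ or $-\infty$. The value of the non-convex problem of Janati et al. (2022) is thus the supremum of

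$$
\sum_kw_k\Big(\gamma\langle x_k,\mathbb 1-a_k^{-1/\gamma}\rangle-\tfrac12U(x_k,x_k)\Big)-\tfrac12\|c\|_K^2
\quad\text{subject to}\quad
Kc\ge\Big(\sum_kw_k(Ka_k)^{1-\omega}\Big)^{\frac1{1-\omega}}.
$$

This is a convex program in $(\log a,c)$. Each feasible point certifies a lower bound on $\inf J$.

## 4. Symmetry breaking on two points

From now on $\varphi$ is not admissible. We first locate the failure of log-convexity at values that actual inputs can produce. This needs some care, because $B$ may be bounded.

**Lemma 11.** *There are regular points $\tau_0,\tau_1$ such that $u'(\tau_0)>0$, $g(\tau_0)+\tau_0-\tau_1\in g(\mathbb R)$, and*

$$
d:=u'(\tau_1)-u'(\tau_0)-\frac{u''(\tau_0)}{u'(\tau_0)}\big(u(\tau_1)-u(\tau_0)\big)<0.
$$

*Proof.* Suppose first that $u'$ jumps at some $\tau_*$. Take $\tau_0$ on the side with the larger slope and $\tau_1$ on the other side, and let both tend to $\tau_*$. Then $d$ tends to a negative limit. The number $g(\tau_0)+\tau_0-\tau_1$ tends to $g(\tau_*)$ from the same side as $g(\tau_0)$. On that side $g$ is strictly increasing near $\tau_*$, so this number eventually lies in $g(\mathbb R)$.

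Suppose now that $u$ is $C^1$. Let $T$ be a maximal interval on which $u'>0$, and let $h=u'\circ u^{-1}$ on $u(T)$. If $h$ were convex, then $\log u'$ would be convex on $T$. So $u'$ could not tend to zero at a finite endpoint. We would have $T=\mathbb R$, and $\varphi$ would be admissible.

Since convexity is a local property, there is $\tau_*\in T$ such that $h$ is convex on no neighborhood of $u(\tau_*)$. A continuous function lying above its tangents at a dense set of points is convex. Hence there are regular $\tau_0,\tau_1$ arbitrarily close to $\tau_*$ such that $h(u(\tau_1))$ lies strictly below the tangent of $h$ at $u(\tau_0)$. This is the inequality $d<0$. The range condition holds because $g$ is strictly increasing near $\tau_*$. ∎

### 4.1 A symmetric saddle

**Construction.** Take two sites, labeled $+$ and $-$, with the kernel $\mathbb 1\mathbb 1^\top$. For a small $\lambda>0$, let $w_1=\lambda$ and $w_2=1-\lambda$. Define a regular point $\tau_2$ near $\tau_0$ by

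$$
w_1u(\tau_1)+w_2u(\tau_2)=u(\tau_0).\tag{9}
$$

Then $\tau_2-\tau_0=-\lambda\,(u(\tau_1)-u(\tau_0))/u'(\tau_0)+o(\lambda)$. Define the scalars

$$
\bar c=B(e^{\tau_0}),\qquad\bar y=2\bar c\,e^{\tau_0},\qquad a_k=\bar c\,e^{\tau_0-\tau_k},\qquad b_k=B(e^{\tau_k}).
$$

Fix a small interval $I=[\bar c-2\alpha,\bar c+2\alpha]$, independent of $\lambda$, on which $B$ has a $C^1$ inverse. Choose $t_k$ with $B(t_k/(2b_k))=a_k$. This is possible for $k=1$ by Lemma 11, with $t_1$ independent of $\lambda$. It is possible for $k=2$ because $a_2\in I$, and then $t_2\to\bar y$ as $\lambda\to0$.

Let $F$ be the loss (1) for the inputs $x_k=t_k\mathbb 1$. The scalings at $\bar y\mathbb 1$ are $(a_k\mathbb 1,b_k\mathbb 1)$ and $\bar c\mathbb 1$. By (9), the point $\bar y\mathbb 1$ is stationary. Finally, define the set of *good* points

$$
\mathcal G=\big\{y\in\mathbb R^2_{++}:\ \big|\tfrac12|c_y|-\bar c\big|\le\alpha\big\}.
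$$

**Lemma 12.** *There is $\mu>0$ such that the following hold for all small $\lambda$.*

(a) *For every $y\notin\mathcal G$,*

$$
\sum_k\frac{w_k}2\big(|c_y|-|c_{x_k}|\big)^2\ge F(\bar y\mathbb 1)+\mu\big(1+|c_y|^2\big).\tag{10}
$$

*This remains true after a small enough perturbation of the $t_k$ and $w_k$.*

(b) *The point $\bar y\mathbb 1$ minimizes $F$ on the diagonal $\{t\mathbb 1:t>0\}$.*

(c) *There is $y^*$ with $F(y^*)<F(\bar y\mathbb 1)$.*

*Proof.* (a) As $\lambda\to0$, we have $|c_{x_2}|\to2\bar c$ and $F(\bar y\mathbb 1)\to0$. Outside $\mathcal G$, the number $|c_y|$ is at distance at least $2\alpha$ from $2\bar c$. So, once $w_2\ge\frac12$ and $|c_{x_2}|$ is within $\alpha$ of $2\bar c$, the term $k=2$ is at least

$$
\tfrac1{16}\big(|c_y|-2\bar c\big)^2\ge2\mu\big(1+|c_y|^2\big),
$$

where $\mu>0$ depends only on $\alpha$ and $\bar c$. It suffices to require also $F(\bar y\mathbb 1)<\mu$. These three conditions hold strictly for small $\lambda$, so they survive a perturbation.

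(b) Use $L$ with the scalings at $\bar y\mathbb 1$. Both sites have the same function $W$, and

$$
W'(2\bar c\,e^\tau)=w_1u(\tau+\tau_1-\tau_0)+w_2u(\tau+\tau_2-\tau_0)-u(\tau).
$$

Thus $W'(\bar y)=0$. Also $W'$ has Lipschitz constant $O(\lambda)$ on a fixed neighborhood of $\bar y$, because $w_1$ and $\tau_2-\tau_0$ are $O(\lambda)$.

Let $t\mathbb 1\in\mathcal G$, with symmetric scaling $c\mathbb 1$. Then $t=2cB^{-1}(c)$, so $|t-\bar y|=O(|c-\bar c|)$. In particular $t$ lies in the above neighborhood if $I$ was chosen small enough. By (7),

$$
F(t\mathbb 1)-F(\bar y\mathbb 1)\ge2(c-\bar c)^2-O(\lambda)(t-\bar y)^2\ge0
$$

for small $\lambda$. Points outside $\mathcal G$ are handled by (10) and Lemma 2(d).

(c) We have

$$
\bar y\,W''(\bar y)=w_1u'(\tau_1)+w_2u'(\tau_2)-u'(\tau_0)=\lambda d+o(\lambda),
$$

which is negative for small $\lambda$. Fix such a $\lambda$ and let $y=(\bar y+\eta,\bar y-\eta)$. Then $L(y)=F(\bar y\mathbb 1)+W''(\bar y)\eta^2+o(\eta^2)$. It suffices to show that $F(y)\le L(y)+O(\eta^4)$.

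For input $k$, let $\beta=B(y/(2a_k))$. Since $\tau_k$ is regular, $|\beta|=2b_k+O(\eta^2)$. Put $\beta'=2b_k\beta/|\beta|$ and use the plan $P_{ij}=a_k\beta'_j$. Its row sums are the same as at $\bar y\mathbb 1$. By (3), its cost is therefore

$$
\langle x_k,\ell(a_k\mathbb 1)\rangle+\sum_j\Big[2a_k\beta'_j(\log\beta'_j-1)+y_j\varphi\big(2a_k\beta'_j/y_j\big)\Big].
$$

As a function of $\beta'_j$, the bracket is minimal at $\beta_j$, where it equals $V(y_j,2a_k)$. If $\varphi$ is smooth near $s(\tau_k)$, the excess is $O(|\beta'-\beta|^2)=O(\eta^4)$. Otherwise $s$ is constant near $\tau_k$. Then $B$ is linear near $e^{\tau_k}$, so $\beta'=\beta$ and there is no excess.

For the debiasing term, take $c=B(y/(2\bar c))$, so that $|c|=2\bar c+O(\eta^2)$. Then

$$
\tfrac12U(y,y)\ge\tfrac12\Phi(c,c)=\sum_jV(y_j,2\bar c)+\tfrac12(2\bar c)^2-\tfrac12\big(|c|-2\bar c\big)^2 .
$$

Combining these bounds gives $F(y)\le L(y)+O(\eta^4)$. ∎

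**Proof of Proposition 4.** We proved (i) ⇒ (ii) in Section 3, and (ii) ⇒ (iii) is immediate. Suppose that (i) fails. In the construction above, replace $\mathbb 1\mathbb 1^\top$ by

$$
\begin{pmatrix}1+\eta&1-\eta\\1-\eta&1+\eta\end{pmatrix}.
$$

The row sums are unchanged. So the same constant scalings solve (2), and $\bar y\mathbb 1$ is still stationary. By continuity, $F(y^*)<F(\bar y\mathbb 1)$ persists for small $\eta>0$. Dividing the kernel and all measures by $1+\eta$ gives the Gibbs kernel of two distinct points of $\mathbb R$ for the quadratic cost. Hence (iii) fails. ∎

### 4.2 Two points as a spin

We return to the kernel $\mathbb 1\mathbb 1^\top$. For $a\in\mathbb R^2$, let $\sigma(a)=a_+-a_-$. We call $\sigma(c_y)$ the *spin* of $y$. When it is non-zero, it has the sign of $y_+-y_-$, because $c_y=B(y/|c_y|)$. Let $F^*=\inf F$ and

$$
\sigma^*=\lim_{\zeta\downarrow0}\ \inf\big\{|\sigma(c_y)|:F(y)\le F^*+\zeta\big\}.
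$$

**Lemma 13.** *The $t_k$ and $w_k$ can be chosen rational so that (10) holds, $0<\sigma^*<\infty$, and the scalings of $(x_k,y)$ and $(y,y)$ are bounded above uniformly over $y\in\mathcal G$.*

*Proof.* The set $\mathcal K=\{y:c_y\in I^2\}$ is compact, being parametrized by $y=|c|B^{-1}(c)$ with $c\in I^2$. On $\mathcal K$ the spin is continuous and vanishes only on the diagonal. By Lemma 12(b,c), there is $0<\sigma_0\le2\alpha$ such that $F>F(y^*)$ on the compact set

$$
\mathcal K_0=\{y\in\mathcal K:|\sigma(c_y)|\le\sigma_0\}.
$$

This strict inequality and (10) both survive a small perturbation of the $t_k$ and $w_k$, which we use to make them rational.

By (10) and Lemma 2(d), every $y$ with $F(y)$ close enough to $F^*$ lies in $\mathcal G$. It also lies outside $\mathcal K_0$. A point of $\mathcal G$ with spin at most $\sigma_0$ in absolute value belongs to $\mathcal K_0$. So $\sigma^*\ge\sigma_0$. The spin is bounded on $\mathcal G$, so $\sigma^*<\infty$.

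For $(y,y)$ we use the scaling $c_y$, which is bounded on $\mathcal G$ by definition. Now let $(a,b)$ be scalings of $(x_k,y)$. If $B$ is bounded, they are bounded by $\sup B$.

If $B$ is unbounded, the equation $c_y=B(y/|c_y|)$ bounds $y$ from above on $\mathcal G$. The larger entry of $c_y$ is at least $\bar c-\alpha$, so the larger entry $y_j$ is also bounded away from zero. Lemma 2(c) bounds the mass $|a||b|$ of the plan. Then (3) bounds the entries of $a$, and the entry $b_j$, away from zero. Hence $|a|$ and $|b|$ are both bounded above. ∎

We fix these rational numbers. From now on, implicit constants depend only on $\varphi$, $\varepsilon$ and this two-point instance.

## 5. Hardness via maximum cuts

We use the following result. There is a constant $\beta_0<1$ such that it is NP-hard, given a simple graph, to find a cut of size at least $\beta_0$ times the maximum (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

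**The instance.** Take a graph with $n$ vertices, edge set $E\ne\emptyset$ and adjacency matrix $A$. We may assume that $n$ is large. Let

$$
q=1+n^{-5},\qquad\delta=\log q,\qquad\kappa=n\delta,\qquad\rho=n^{-9},
$$

so that $\delta\sim n^{-5}$ and $\kappa\sim n^{-4}$. There are $p=2n$ sites $(\nu,e)$, where $\nu$ is a vertex and $e=\pm1$. The two sites of a vertex form a *block*, and $y^\nu$ denotes the restriction of $y$ to that block. Define

$$
(K_A)_{(\nu,e),(\nu',e')}=\rho^{[\nu\ne\nu']}\,q^{\,ee'(n\,\mathrm{Id}+A)_{\nu\nu'}},
$$

where $[\nu\ne\nu']$ is $1$ if $\nu\ne\nu'$ and $0$ otherwise. The inputs are $x_k=t_k\mathbb 1$, with weights $w_k$. Let $J_A$ be the resulting loss. We use the same notation for any symmetric matrix with zero diagonal and entries in $\{0,\pm1\}$.

The matrix $n\,\mathrm{Id}+A$ is positive definite, so it is the Gram matrix of some vectors $\xi_\nu\in\mathbb R^n$. Let $(f_\nu)$ be the canonical basis of $\mathbb R^n$. Then $q^{-n}K_A$ is the Gibbs kernel, for the quadratic cost, of the distinct points

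$$
z_{\nu,e}=\sqrt{\varepsilon/2}\,\Big(\sqrt{\log(1/\rho)}\,f_\nu,\ e\sqrt\delta\,\xi_\nu\Big)\in\mathbb R^{p}.
$$

Multiplying the kernel and all measures by $q^{-n}$ therefore gives an instance of the form required in Proposition 6. It is rational and has polynomial size. Its loss is $J_A$ up to a factor of order one, so we work with $J_A$.

The parameters separate three scales. At order $1$, each block must nearly minimize $F$. At order $\kappa$, the absolute value of its spin is fixed. At order $\delta\rho$, the signs of the spins must form a large cut.

**Proof of Proposition 6.** Let $K^\circ$ be block diagonal with blocks $\mathbb 1\mathbb 1^\top$. For two vectors indexed by the sites, the *block scalings* are obtained by concatenating the scalings of the $n$ two-point problems. The *block plan* is the corresponding block diagonal plan. Write $\sigma_\nu=\sigma(c_{y^\nu})$.

*Step 1: expansion when all blocks are good.* Assume that $y^\nu\in\mathcal G$ for all $\nu$. Consider any of the pairs $(x_k,y)$, $(x_k,x_k)$ and $(y,y)$, with symmetric scalings for the last two. Its block scalings $(a,b)$ are $O(1)$ by Lemma 13. Let $U^\circ$ be the sum of its $n$ two-point values, and let $U$ be its value for the kernel $K_A$. The block plan gives

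$$
U\le U^\circ-\kappa\sum_\nu\sigma(a^\nu)\sigma(b^\nu).\tag{11}
$$

The block scalings give

$$
U\ge\Phi(a,b)=U^\circ-\langle a,(K_A-K^\circ)b\rangle=U^\circ-\kappa\sum_\nu\sigma(a^\nu)\sigma(b^\nu)-O(n\kappa^2+n^2\rho).
$$

The error term is $O(n^{-7})$. When the first argument is an input, (2) shows that $a^\nu$ is constant, so $\sigma(a^\nu)=0$. Therefore

$$
J_A(y)=\sum_\nu H(y^\nu)+O(n^{-7}),\qquad H(y^\nu):=F(y^\nu)+\frac\kappa2\,\sigma_\nu^2.\tag{12}
$$

We have also shown that $U-\Phi(a,b)=O(n^{-7})$. Lemma 2(b) then has two consequences:

- each of the optimal plans has mass $O(n^{-7})$ outside the diagonal blocks;
- the symmetric scaling of $y$ for $K_A$ is within $O(n^{-7/2})$ of its block scaling in every entry, as the diagonal of the plan shows.

This step also applies when $A$ is replaced by the zero matrix.

*Step 2: near-minimizers have only good blocks.* Let $H^*=\inf_{\mathcal G}H$. By the definition of $\sigma^*$, we have $H^*\le F^*+\frac\kappa2\sigma^{*2}$. By (12),

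$$
\inf J_A\le nH^*+O(n^{-7})\le nF^*+O(n\kappa).\tag{13}
$$

Now let $y$ be arbitrary. Inequality (11) needs no assumption on $y$. It shows that $U(y,y)$ and $U(x_k,x_k)$ are at most their values $U^\circ$.

To bound $U(x_k,y)$ from below, evaluate $\Phi$ at a concatenated pair $(a,b)$. On a good block, use the two-point scalings. On a bad block, use $(c_{t_k\mathbb 1},c_{y^\nu})$. For the kernel $K^\circ$, a good block then contributes $F(y^\nu)\ge F^*$ to the resulting bound on the loss, and a bad block contributes the left side of (10).

The entries of $a$ are $O(1)$, and the column sums of the absolute values of $K_A-K^\circ$ are $O(\kappa+n\rho)=O(\kappa)$. So replacing $K^\circ$ by $K_A$ costs $O(\kappa|b|)$. Thus

$$
J_A(y)\ge nF^*+\sum_{\nu\text{ bad}}\Big[\mu\big(1+|c_{y^\nu}|^2\big)-O(\kappa)\,|c_{y^\nu}|\Big]-O(n\kappa).
$$

Each bracket is at least $\mu/2$ for large $n$, while $n\kappa\to0$. Comparing with (13), every point of the sublevel set

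$$
\mathcal S=\{y:J_A(y)\le\inf J_A+n^{-7}\}
$$

has only good blocks.

*Step 3: all spins have nearly the same size.* Let $y\in\mathcal S$. By (12) and (13), $\sum_\nu(H(y^\nu)-H^*)=O(n^{-7})$, and every term is non-negative. So, for every $\nu$,

$$
F(y^\nu)+\frac\kappa2\sigma_\nu^2\le F^*+\frac\kappa2\sigma^{*2}+O(n^{-7}).
$$

This gives both $\sigma_\nu^2\le\sigma^{*2}+O(n^{-3})$ and $F(y^\nu)\le F^*+O(\kappa)$. By the definition of $\sigma^*$, the second bound implies $|\sigma_\nu|\ge\sigma^*-o(1)$. Hence

$$
\sigma_\nu=\sigma^*\chi_\nu+o(1),\qquad\chi_\nu:=\operatorname{sign}(y_{\nu,+}-y_{\nu,-})\in\{\pm1\}.\tag{14}
$$

Here and below, $o(\cdot)$ refers to $n\to\infty$ and is uniform over the graph, the point $y\in\mathcal S$ and the vertex.

*Step 4: the contribution of the edges.* Fix $y\in\mathcal S$. Let $A'$ be obtained from $A$ by changing the signs of some edges. Let $K_0$ and $J_0$ correspond to the zero matrix. Entrywise, $K_{A'}=K_0e^{\Delta}$, where

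$$
\Delta_{(\nu,e),(\nu',e')}=\delta\,ee'A'_{\nu\nu'}
$$

vanishes on the diagonal blocks.

For any of the pairs in Step 1, let $P$ and $(\tilde a,\tilde b)$ be the optimal plan and scalings for $K_0$. Using them as primal and dual competitors for $K_{A'}$ gives

$$
-\langle P,e^\Delta-1\rangle\le U_{K_{A'}}-U_{K_0}\le-\langle P,\Delta\rangle,
\qquad
\langle P,\Delta\rangle=\delta\rho\sum_{\nu\ne\nu'}A'_{\nu\nu'}\sigma(\tilde a^\nu)\sigma(\tilde b^{\nu'}).
$$

By Step 1, $P$ has mass $O(n^{-7})$ outside the diagonal blocks. So the two bounds differ by $O(\delta^2n^{-7})$.

Suppose that the first argument is an input. The two rows of $K_0$ in a block differ entrywise by a factor of at most $e^{2\kappa}$. Since $g$ is 1-Lipschitz, (2) shows that the same holds for the two entries of $\tilde a^\nu$. Hence $|\sigma(\tilde a^\nu)|\le\kappa|\tilde a^\nu|$, and

$$
|\langle P,\Delta\rangle|\le\delta\kappa\sum_{\nu\ne\nu'}\rho\,|\tilde a^\nu||\tilde b^{\nu'}|=O(\delta\kappa n^{-7})=O(\delta\rho\,n^{-2}).
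$$

Only the pair $(y,y)$ remains. For this pair, Step 1 and (14) give $\sigma(\tilde a^\nu)=\sigma(\tilde b^\nu)=\sigma^*\chi_\nu+o(1)$. Therefore

$$
J_{A'}(y)=J_0(y)+\delta\rho\,\sigma^{*2}\Big(\sum_{\{\nu,\nu'\}\in E}A'_{\nu\nu'}\chi_\nu\chi_{\nu'}+o(|E|)\Big).\tag{15}
$$

*Step 5: reading off the cut.* For $\pi\in\{\pm1\}^n$, let $y^\pi$ be obtained by swapping the two entries of every block with $\pi_\nu=-1$. Its sign vector is $\pi\chi$. The inputs are constant, so $J_A(y^\pi)=J_{A'}(y)$ with $A'_{\nu\nu'}=\pi_\nu\pi_{\nu'}A_{\nu\nu'}$.

Let $\mathrm{cut}(\chi)$ be the number of edges whose endpoints have opposite signs. Then $\sum_E\chi_\nu\chi_{\nu'}=|E|-2\,\mathrm{cut}(\chi)$, and (15) gives

$$
J_A(y)-J_A(y^\pi)=2\delta\rho\,\sigma^{*2}\big(\mathrm{cut}(\pi\chi)-\mathrm{cut}(\chi)+o(|E|)\big).\tag{16}
$$

Suppose that $J_A(y)\le\inf J_A+O(p^{-15})$. Then $y\in\mathcal S$. Since $\delta\rho\sim n^{-14}$, the left side of (16) is at most $o(\delta\rho)$. Choose $\pi$ so that $\pi\chi$ is a maximum cut. Then $\mathrm{cut}(\chi)$ is within $o(|E|)$ of the maximum, which is at least $|E|/2$. For large $n$, the signs of $y_{\nu,+}-y_{\nu,-}$ thus give a cut of size at least $\beta_0$ times the maximum. This proves NP-hardness.

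*Step 6: separate valleys.* By (14), the sign vector $\chi$ is locally constant on $\mathcal S$. Take $y$ with $J_A(y)\le\inf J_A+n^{-8}$. By (16), swapping blocks changes its loss by $O(n^{-12})$, so every $y^\pi$ lies in $\mathcal S$. Hence $\mathcal S$ splits into $2^n$ non-empty relatively open sets, one for each sign vector.

Now let the graph be a path, whose maximum cut is $|E|=n-1$. For uniformly random signs, $\mathrm{cut}(\chi)$ is binomial with parameters $n-1$ and $\frac12$. So all but an exponentially small fraction of the sign vectors satisfy $\mathrm{cut}(\chi)\le\frac34|E|$. On the corresponding sets, (16) shows that $J_A-\inf J_A$ is at least a positive constant times $n^{-13}$. After rescaling, this exceeds $p^{-15}$ for large $n$. ∎

**Remark 14.** The difficulty is created by debiasing. On the same instances, $y\mapsto\sum_kw_k\mathrm{UOT}(x_k,y)$ is convex, and the edge term in (15) comes entirely from $-\frac12\mathrm{UOT}(y,y)$. The proposition does not apply to the divergence of Séjourné et al. (2019), whose reference measure is $x\otimes y$.

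## 6. Conclusion

For finite, piecewise $C^3$ penalties and positive semi-definite kernels, the log-convexity of $u'$ decides the behavior of debiased unbalanced barycenters with a uniform reference. When it holds, first-order points are global minima and a concave dual certifies the optimal value. When it fails, two constant inputs suffice to encode maximum cuts. The guarantee of Janati et al. (2022) thus extends from KL down to the squared Hellinger distance, and to no other power divergence.

Two questions remain open. Our reduction uses points in growing dimension, so it does not settle the complexity on planar grids. We have also not proved a running time bound for any particular algorithm in the admissible case.
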